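\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\calS}{\mathcal S}
\newcommand{\calW}{\mathcal W}
\newcommand{\calK}{\mathcal K}
\newcommand{\calE}{\mathcal E}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fl}{\mathfrak l}
\newcommand{\rmd}{\mathrm d}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}
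\DeclareMathOperator{\ad}{ad}

\title{Synchronization by noise at the topological limit:\\ Primitive extremal flows and flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how robustly a stochastic flow on a closed manifold $M$ can synchronize. Robustness is measured by the order $\kappa$ up to which the moments of the derivative of the flow decay. By a theorem of Elworthy and Rosenberg, $\kappa$ is at most the first degree $q$ with $\pi_q(M)\neq0$. The Random Quadratic Form on projective space and its Brownian forcing on the sphere both attain this bound.

We determine all flows with $\kappa=q$, provided that $\dim M\ge2$, the coefficients are smooth, and the noise is bracket generating and preserves no foliation of the universal cover. The coefficients of such a flow generate a finite-dimensional noncompact simple Lie algebra, and $M$ is a finite cover of one of its flag manifolds. We identify exactly which ones occur. The drift is arbitrary, and no hypoellipticity of the derivative flow or of the two-point motion is assumed.

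For bracket generating flows with $\kappa>0$ and no invariant subbundle, we also show that a forcing of amplitude $\gamma$ which acts differently on two synchronized trajectories separates them after a mean time $|\gamma|^{-\kappa+o(1)}$. We compute $\kappa$ for a Neural ODE model with an odd polynomial activation.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $M$ be a closed connected manifold of dimension $d\ge2$. We consider the flow of diffeomorphisms $\varphi_t$ generated by the Stratonovich equation
\begin{equation}\label{eq:sde}
\rmd X_t=V_0(X_t)\,\rmd t+\sum_{i=1}^mV_i(X_t)\,\partial B^i_t ,
\end{equation}
where $V_0,\dots,V_m$ are smooth vector fields and $B^1,\dots,B^m$ are independent Brownian motions. Our starting point is a pair of examples on $\bbS^{n-1}$, $n\ge3$:
\begin{equation}\label{eq:two}
\rmd X_t=\Pi_{X_t}\partial Q_tX_t\qquad\text{and}\qquad \rmd X_t=\Pi_{X_t}\partial W_t .
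\end{equation}
Here $\Pi_x=I-xx^T$, $Q_t$ is a Brownian motion in the symmetric matrices and $W_t$ is a Brownian motion in $\bbR^n$. The first equation is the Random Quadratic Form (RQF) of Engel and Shalova \cite{ES26}. Shalova \cite{Sha26} adds the second one to it as a small forcing. She shows that trajectories first gather in two anti-polar clusters and only later in a single one, and calls this \emph{metastable synchronization}.

The estimates of \cite{Sha26} use fractional moments of the distance between two trajectories, and the order of the moment has to stay below a threshold. Every flow has such a threshold. Define the \emph{moment exponent} and the \emph{critical order} by
\begin{equation}\label{eq:Lambda}
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\sup_{|v|=1}\bbE|D\varphi_tv|^p,\qquad \kappa=\sup\{p>0:\Lambda(p)<0\},
\end{equation}
with $\sup\emptyset=0$. Neither depends on the Riemannian metric. The function $\Lambda$ is convex and $\Lambda(0)=0$. So if $\kappa>0$, then $\Lambda$ is negative on $(0,\kappa)$ and positive beyond $\kappa$. Unlike the Lyapunov exponent, $\kappa$ does not change when time is rescaled. It measures how rarely a small separation grows to a macroscopic size.

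Topology limits the critical order. Let
\[
q=q(M)=\min\{j\ge1:\pi_j(M)\ne0\}.
\]
Elworthy and Rosenberg \cite{ER96} showed that $\Lambda(q)\ge0$, and hence $\kappa\le q$. We call a flow \emph{extremal} if $\kappa=q$. Linearizing the generator in \cite[Lemma 3.11]{Sha26} gives, for the two flows in \eqref{eq:two},
\[
\Lambda(p)=2p(p-1)\qquad\text{and}\qquad\Lambda(p)=\tfrac12p\,(p-n+1).
\]
The RQF descends to $\bbR P^{n-1}$, where $q=1$, and the forcing lives on $\bbS^{n-1}$, where $q=n-1$. Thus both components of the model are extremal.

In this work we explain this coincidence by classifying the extremal flows whose noise is bracket generating and primitive. The single equality $\kappa=q$ forces the flow, which a priori moves in the whole diffeomorphism group, into a finite-dimensional simple Lie group. It also forces $M$ to be a finite cover of a flag manifold.

The remainder of the introduction describes the motivation, earlier work and the results. Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:main} contains the proofs. Section~\ref{sec:appl} applies the results to flows with a finite symmetry group and to Neural ODEs.

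\subsection{Neural ODEs and the scale of the bias}\label{sec:intro-node}
In \cite{Sha26} the two noises in \eqref{eq:two} represent the weights and the biases of a randomly initialized Neural ODE with linear activation. Without bias the dynamics commutes with $x\mapsto-x$, so an anti-polar pair stays anti-polar. One wants to know at which depth a bias of size $\gamma$ destroys such a pair, and how the answer depends on the architecture.

To pose this question for a general flow, let $X_t$ and $Y_t$ start at the same point and solve \eqref{eq:sde} with the additional terms
\begin{equation}\label{eq:forcing}
\gamma\sum_{j=1}^lU_j(X_t)\,\partial W^j_t\qquad\text{and}\qquad\gamma\sum_{j=1}^lU'_j(Y_t)\,\partial W^j_t ,
\end{equation}
respectively. The fields $U_j,U'_j$ are smooth and the Brownian motion $W$ is independent of $B$. The \emph{lifetime} of the synchronized pair is
\[
\tau_\gamma=\inf\{t\ge0:\dist(X_t,Y_t)\ge\delta\}.
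\]
The choice $U'_j=0$ compares the forced flow with the unforced one. In the model of \cite{Sha26}, the choice $U'_j=-U_j$ makes $(X_t,-Y_t)$ the two-point motion of an anti-polar pair. Theorem~\ref{th:life} below gives conditions under which $\kappa$ is the exponent of the lifetime. Under these conditions, the extremal flows are those whose synchronized states last as long as the topology permits.

\subsection{Literature overview}
\paragraph{Synchronization on spheres.}
The second flow in \eqref{eq:two} was analysed by Baxendale \cite{Bax86}, isotropic flows in \cite{Rai99,CGS16}, and the RQF in \cite{ES26,Sha26}. General criteria for synchronization are given in \cite{FGS17}. For related models of deep networks see \cite{FSE26} and the references in \cite{Sha26}.

\paragraph{Moment stability and topology.}
The vanishing theorems for homotopy and homology under the strict inequality $\Lambda(p)<0$ are due to Elworthy and Rosenberg \cite{ER96}; see Li \cite{Li94} for noncompact manifolds. They are stochastic relatives of the instability theorems of Lawson and Simons \cite{LS73}. Our main theorem is the equality case of the result of \cite{ER96}, for which we know of no published classification.

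\paragraph{Rigidity of exponents.}
Baxendale \cite{Bax89} showed that, for nondegenerate flows, certain equalities between almost sure Lyapunov exponents force an invariant measure or an invariant conformal structure. Baxendale and Stroock \cite{BS88} developed the theory of $\Lambda$ and its eigenfunctions under a hypoellipticity condition on the unit tangent bundle. That condition fails for most of the extremal flows found here, so we work with eigenfunctions that are only continuous. The use of rank one limits of a matrix semigroup goes back to Guivarc'h and Raugi \cite{GR85}. The use of ellipticity to bound an algebra of infinitesimal automorphisms is classical \cite[Chapter I]{Kob72}.

\paragraph{Metastability on polynomial time scales.}
Power laws near the diagonal, with exponent a zero of $\Lambda$, appear in \cite{BS88}. Freidlin and Koralov \cite{FK23} obtained polynomial exit times from attracting invariant surfaces of perturbed diffusions; see also \cite{KL26}. Their asymptotics are sharper than Theorem~\ref{th:life}, but they need ellipticity assumptions that a two-point motion need not satisfy.

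\subsection{Main Results}
We make two assumptions on the noise and none on the drift.
\begin{itemize}
\item[(A1)] \emph{Bracket generation.} The fields $V_1,\dots,V_m$ and their iterated brackets span $T_xM$ at every $x$.
\item[(A2)] \emph{Primitivity.} No smooth foliation of the universal cover of $M$, with leaves of dimension between $1$ and $d-1$, is preserved by the flows of all of $V_1,\dots,V_m$.
\end{itemize}
Condition (A1) holds whenever the one-point motion is elliptic, for example a Brownian motion. Condition (A2) excludes skew products. It is automatic on spheres and real projective spaces of even dimension, because the tangent bundle of an even-dimensional sphere has no proper nonzero subbundle.

Let $G$ be a noncompact simple Lie group and $\alpha$ a simple restricted root. We write $m_\alpha$ for the multiplicity of $\alpha$ and $P_\alpha$ for the corresponding maximal parabolic subgroup; see Section~\ref{sec:lie}. The compact space $G/P_\alpha$ is a \emph{flag manifold}.

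\begin{theorem}[Classification of extremal flows]\label{th:main}
Let $d\ge2$ and assume (A1) and (A2). Then $\Lambda(q)=0$ if and only if one of the following holds.
\begin{itemize}
\item[(a)] The fields $V_0,\dots,V_m$ are Killing fields of some Riemannian metric.
\item[(b)] The fields $V_0,\dots,V_m$ generate the action of a noncompact simple Lie group $G$, and $M$ is a finite equivariant cover of a flag manifold $G/P_\alpha$, where $2\alpha$ is not a root and $m_\alpha=q$.
\end{itemize}
In case (a) we have $\kappa=0$. In case (b) we have $\kappa=q$. In all other cases $\kappa<q$.
\end{theorem}

If $2\alpha$ is not a root, then $q(G/P_\alpha)=m_\alpha$. So the condition $m_\alpha=q$ only excludes the simply connected cover in the case $m_\alpha=1$. Every manifold allowed by (b) carries an extremal flow: take for $V_1,\dots,V_m$ a basis of the Lie algebra of $G$. Here are some examples, with groups given up to local isomorphism.
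\begin{center}
\begin{tabular}{llc}
\toprule
$G$ & $M$ & $\kappa=q$\\
\midrule
$SL(n,\bbR)$ & real Grassmannians & $1$\\
$Sp(2n,\bbR)$ & finite covers of the Lagrangian Grassmannian & $1$\\
complex simple & complex flag manifolds with $b_2=1$ & $2$\\
$SL(n,\mathbb H)$ & quaternionic Grassmannians & $4$\\
$E_{6(-26)}$ & the Cayley plane & $8$\\
$SO(n,k)$, $n>k$ & orthonormal $k$-frames in $\bbR^n$ & $n-k$\\
\bottomrule
\end{tabular}
\end{center}
The RQF belongs to the first row. Its forcing belongs to the last row, with $k=1$.

\begin{remark}[The assumptions]
Neither $d\ge2$ nor (A2) can be dropped. On the circle every flow satisfying (A1) has $\Lambda(1)=0$, since the total length is conserved. On $\bbS^2\times\bbS^5$, the product of an extremal flow on $\bbS^2$ with any small perturbation of an extremal flow on $\bbS^5$ is extremal. We do not classify such imprimitive flows.
\end{remark}

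The second result gives the dynamical meaning of $\kappa$.

\begin{theorem}[Lifetime of a synchronized pair]\label{th:life}
Assume (A1), that $\kappa>0$, and that the flows of $V_0,\dots,V_m$ have no common proper nonzero invariant subbundle of $TM$. Let $U_j\not\equiv U'_j$ for some $j$. Then, for every sufficiently small $\delta>0$ and every starting point,
\[
\bbE\tau_\gamma=|\gamma|^{-\kappa+o(1)}\qquad\text{as }\gamma\to0 .
\]
\end{theorem}

\section{Notation and Preliminaries}\label{sec:prelim}
From now on (A1) is assumed. We fix a Riemannian metric, write $e^{tV}$ for the flow of a vector field $V$, and denote positive constants by $c$ and $C$. The maps $\varphi_t$ are smooth diffeomorphisms that depend smoothly on parameters in the coefficients. Their derivatives, and those of their inverses, have moments of all orders, uniformly over $M$ and over bounded time intervals \cite{Kun90}.

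\subsection{The support semigroup}
Let $G_0$ be the group generated by the flows of $V_1,\dots,V_m$. By (A1) and the orbit theorem \cite{Sus73}, it is transitive on $M$. Moreover, for fixed $x$, an element $g_y\in G_0$ with $g_yx=y$ can locally be chosen to depend smoothly on $y$. In particular, a $G_0$-invariant family of subspaces of the tangent spaces, or of the spaces of jets of vector fields, is a smooth subbundle.

Let $\calS$ be the smallest $C^1$-closed set of smooth diffeomorphisms that contains $\varphi_t$ almost surely for each $t\ge0$. Thus \emph{every $C^1$-closed property that each $\varphi_t$ has almost surely is shared by all elements of $\calS$}. By independence of increments, $\calS$ is a semigroup. By the support theorem for flows \cite[Section 5.7]{Kun90}, the support of $\varphi_t$, $t>0$, contains $g\circ e^{tV_0}$ for all $g\in G_0$. Hence $\calS$ contains $G_0$ and $e^{tV_0}$ for $t\ge0$. Put
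\[
\calW=\{V\text{ smooth}:e^{tV}\in\calS\text{ for all }t\ge0\},\qquad \fe=\calW\cap(-\calW).
\]
By the Trotter formula, $\calW$ is a closed convex cone. It is invariant under conjugation by the flows of elements of $\fe$. Therefore $\fe$ is a $G_0$-invariant Lie algebra containing $V_1,\dots,V_m$. For the drift we only know that $V_0\in\calW$.

\subsection{Moment exponents}
We call a subbundle of $TM$ \emph{invariant} if $\calS$ preserves it, or equivalently if the flows of $V_0,\dots,V_m$ do. Fix a maximal chain of invariant subbundles
\begin{equation}\label{eq:chain}
0=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_r=TM .
\end{equation}
We call the quotients $E_j/E_{j-1}$ \emph{factors} and denote their direct sum by $\gr TM$. Let $\Phi_t$ be the map induced by $D\varphi_t$ on $\gr TM$. For a factor $E$, define $\Lambda_E$ as in \eqref{eq:Lambda}, with $\Phi_t|_E$ in place of $D\varphi_t$.

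Identify $\gr TM$ with $TM$ by the orthogonal splitting, and let $S_\varepsilon$ multiply the $j$-th factor by $\varepsilon^{-j}$. Since $D\varphi_t$ is block triangular,
\begin{equation}\label{eq:rescale}
S_\varepsilon\,D\varphi_t\,S_\varepsilon^{-1}\to\Phi_t\qquad(\varepsilon\to0)
\end{equation}
in every $L^p$, uniformly over $M$. For any metric, $\sup_{|v|=1}\bbE|D\varphi_tv|^p$ is submultiplicative in $t$, and hence at least $e^{t\Lambda(p)}$. Applying this to the metrics $|S_\varepsilon\cdot|$ gives the nontrivial inequality in
\begin{equation}\label{eq:max}
\Lambda=\max_E\Lambda_E .
\end{equation}

We need the bound of \cite{ER96} in the following form.

\begin{lemma}[Topological bound]\label{lem:ER}
For every $t\ge0$,
\[
\sup\bbE|\Phi_tv_1\wedge\dots\wedge\Phi_tv_q|\ge1,
\]
where the supremum runs over the orthonormal $q$-tuples in the fibres of $\gr TM$. In particular, $\Lambda(q)\ge0$.
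\end{lemma}
\begin{proof}
Let $f:\bbS^q\to M$ be smooth and not null-homotopic. The $q$-volume of $\varphi_t\circ f$ is bounded below by a positive deterministic constant. For $q=1$ this holds because short loops are contractible. For $q\ge2$ the map $f$ is nontrivial in homology by the Hurewicz theorem, and integral cycles of small mass are boundaries \cite{FF60}. So the analogous supremum for $D\varphi_t$ is bounded below uniformly in $t$. Being submultiplicative, it is at least $1$, whatever the metric. Now use \eqref{eq:rescale}.
\end{proof}

The next lemma replaces the smooth eigenfunctions of \cite{BS88}. It is proved in Section~\ref{sec:aux}.

\begin{lemma}[Eigenfunctions]\label{lem:eigen}
Let $E$ be a factor and $p>0$. There is a continuous function $F_p:E\to[0,\infty)$, positive off the zero section, such that
\[
F_p(av)=|a|^pF_p(v),\qquad \bbE F_p(\Phi_tv)=e^{t\Lambda_E(p)}F_p(v).
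\]
The function $F_1$ is a norm on each fibre. In particular, $\bbE|\Phi_tv|^p$ is comparable to $e^{t\Lambda_E(p)}|v|^p$, uniformly in $t$ and $v$.
\end{lemma}

\subsection{Primitive Lie algebras and flag manifolds}\label{sec:lie}
A Lie algebra of formal vector fields at $0\in\bbR^d$ is \emph{transitive} if its values at $0$ span $\bbR^d$. It is \emph{primitive} if, in addition, the fields vanishing at $0$ form a maximal subalgebra. We use Cartan's classification over the reals.

\begin{theorem}[{\cite{Gui70,MT70,Shn70}}]\label{th:cartan}
Let $L$ be a closed, primitive, infinite-dimensional Lie algebra of formal vector fields on $\bbR^d$. In suitable formal coordinates, one of the following holds:
\begin{itemize}
\item[(i)] $L$ contains all divergence-free fields;
\item[(ii)] $d$ is even and $L$ contains all Hamiltonian fields of the standard symplectic form;
\item[(iii)] $d$ is odd and $L$ is the algebra of all contact fields of the standard contact structure;
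\item[(iv)] $d$ is even and $L$ consists of holomorphic fields on $\mathbb C^{d/2}$.
\end{itemize}
\end{theorem}

Let $G=KAN$ be an Iwasawa decomposition of a connected noncompact simple Lie group with finite centre. Define $H(g)$ by $g\in Ke^{H(g)}N$. A restricted root $\beta$ has a root space $\fg_\beta$ of dimension $m_\beta$ and a coroot $\beta^\vee$, and $\rho=\frac12\sum_{\beta>0}m_\beta\beta$. For a simple root $\alpha$, the Lie algebra of $P_\alpha$ omits exactly the spaces $\fg_{-\beta}$ for which $\beta>0$ involves $\alpha$. Put $\tilde\alpha=2\alpha$ if $2\alpha$ is a root, and $\tilde\alpha=\alpha$ otherwise. We need three standard facts.
\begin{itemize}
\item[(F1)] For simple $\alpha$ we have $\langle\rho,\alpha^\vee\rangle=m_\alpha+2m_{2\alpha}$. The coroots $\tilde\alpha^\vee$ form a base of the dual root system.
\item[(F2)] Harish-Chandra's integral $\int_Ke^{(\lambda-\rho)(H(gk))}\rmd k$ is invariant under the Weyl group acting on $\lambda$ \cite[Chapter IV, Theorem 4.3]{Hel84}.
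\item[(F3)] The Bruhat cells of $G/P_\alpha$ form a basis of its homology modulo $2$ \cite{DKV83}, and the least positive dimension of a cell is $m_\alpha+m_{2\alpha}$. Hence $q(G/P_\alpha)=m_\alpha+m_{2\alpha}$.
\end{itemize}

\section{Main results}\label{sec:main}
\subsection{Extremal flows}
In this subsection we assume (A1) and (A2). The central step is to show that $\Lambda(q)=0$ makes $\fe$ finite-dimensional. The equality produces an object that all of $\calS$ preserves: a family of shortest loops if $q=1$, and a closed cone of independent $q$-tuples if $q\ge2$. An infinite-dimensional algebra contains shears that destroy these objects. The shears are provided by the following lemma, which is proved in Section~\ref{sec:aux}.

\begin{lemma}[Shears]\label{lem:shear}
Suppose that $\dim\fe=\infty$ and fix $x\in M$. Then one of the following holds.
\begin{itemize}
\item[(I)] No proper nonzero subbundle of $TM$ is preserved by $\fe$. There are coordinates $y\in\bbR^d$ centred at $x$ with the following property. For every linear form $\xi\ne0$ there are $w\neq0$ with $\xi(w)=0$ and $Z_1,Z_2\in\fe$ with
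\[
Z_j=\xi(y)^jw+O(|y|^{j+1}).
\]
\item[(II)] The only proper nonzero subbundle preserved by $\fe$ is a contact structure $\mathcal D$. Take coordinates $(y,z)\in\bbR^{d-1}\times\bbR$ centred at $x$ with $\mathcal D=\ker(\rmd z-\frac12\omega(y,\rmd y))$, where $\omega$ is the standard symplectic form. For every $\xi=\omega(\cdot,w)\ne0$ there are $Z_1,Z_2\in\fe$ whose $3$-jets at $x$ are those of
\[
\xi(y)\,w\qquad\text{and}\qquad\xi(y)^2w+\tfrac16\xi(y)^3\partial_z .
\]
\end{itemize}
\end{lemma}

\begin{theorem}[Reduction to finite dimension]\label{th:finite}
If $\Lambda(q)=0$, then $\dim\fe<\infty$.
\end{theorem}
\begin{proof}
Suppose that $\dim\fe=\infty$, fix $x$, and apply Lemma~\ref{lem:shear}. Invariant subbundles are preserved by $\fe$. So the chain \eqref{eq:chain} is either $0\subset TM$ or, in case (II) only, $0\subset\mathcal D\subset TM$. By \eqref{eq:max}, $\Lambda_E(q)\le0$ for each factor. Steps 1 and 2 give a contradiction for $q\ge2$, and Steps 3 and 4 give one for $q=1$.

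\emph{Step 1: An invariant cone of $q$-tuples.} Let $F$ be the function on $\gr TM$ obtained by adding the eigenfunctions $F_q$ of the factors. It is comparable to $|v|^q$ and satisfies $\bbE F(\Phi_tv)\le F(v)$. Hence $\bbE\|\Phi_t\|^q\le C$ at all points and times. For a tuple $\bv=(v_1,\dots,v_q)$ in a fibre of $\gr TM$, set
\[
\calE(\bv)=\sum_iF(v_i),\qquad J_t(\bv)=\bbE|\Phi_tv_1\wedge\dots\wedge\Phi_tv_q|,\qquad J(\bv)=\limsup_{t\to\infty,\ \bv'\to\bv}J_t(\bv').
\]
The base point of $\bv'$ is allowed to vary in the upper limit. The function $J$ is upper semicontinuous and homogeneous of degree $q$. Both $J_t$ and $J$ are bounded by $C|v_1\wedge\dots\wedge v_q|$. By Lemma~\ref{lem:ER} and compactness, $J\not\equiv0$. The Markov property gives $J_{t+s}(\bv')=\bbE J_t(\Phi_s\bv')$, so the reverse Fatou lemma gives $J(\bv)\le\bbE J(\Phi_s\bv)$.

Let $b>0$ be the maximum of $J$ on the compact set $\{\calE=1\}$, and let
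\[
\calK=\{\bv\ne0:J(\bv)=b\,\calE(\bv)\}.
\]
This is a nonempty cone, closed in the space of nonzero tuples, and each of its elements is linearly independent. For $\bv\in\calK$,
\[
b\,\calE(\bv)=J(\bv)\le\bbE J(\Phi_s\bv)\le b\,\bbE\calE(\Phi_s\bv)\le b\,\calE(\bv).
\]
Therefore $\Phi_s\bv\in\calK$ almost surely, and so $\calS$ maps $\calK$ into itself.

\emph{Step 2: A linear shear.} By transitivity there is $\bv\in\calK$ over $x$. Its $q\ge2$ entries are independent, so one of them has a nonzero $y$-component. Choose $\xi$ not vanishing on that component. The map $e^{tZ_1}\in\calS$ fixes $x$ and acts on the fibre of $\gr TM$ by $v\mapsto v+t\xi(v)w$. Dividing by $t$ and letting $t\to\infty$, we find that the nonzero tuple $(\xi(v_1)w,\dots,\xi(v_q)w)$ belongs to $\calK$. Its entries are collinear, which is a contradiction.

\emph{Step 3: Invariant shortest loops.} Let $q=1$ and $E=E_1$, so that $E$ is $TM$ or $\mathcal D$. For a Lipschitz curve $\sigma$ tangent to $E$ almost everywhere, put $\ell(\sigma)=\int F_1(\dot\sigma)$. The associated distance $d_F$ is comparable to the Riemannian distance if $E=TM$, and to the Carnot--Carath\'eodory distance if $E=\mathcal D$.

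Let $\ell_0>0$ be the infimum of $\ell$ over noncontractible loops. Since $F_1$ is continuous and fibrewise convex, $\ell$ is lower semicontinuous, and the infimum is attained by the Arzel\`a--Ascoli theorem. Call the minimizers \emph{systoles}. If $\sigma$ is a systole, then $\varphi_t\circ\sigma$ is noncontractible and
\[
\bbE\,\ell(\varphi_t\circ\sigma)=e^{t\Lambda_E(1)}\ell_0\le\ell_0 .
\]
So $\varphi_t\circ\sigma$ is almost surely a systole. Hence $\calS$ maps systoles to systoles.

An arc of a systole of length at most $\ell_0/2$ realizes the distance between its ends. Indeed, a shorter path would form with the arc a loop of length less than $\ell_0$, and would therefore be homotopic to it. Substituting the path for the arc would shorten the systole. It follows that an arc of diameter less than $\ell_0/2$ has length less than $\ell_0/2$. If such an arc has ends $x_\pm$ and passes through $x$, then
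\begin{equation}\label{eq:between}
d_F(x,x_+)\le d_F(x_-,x_+).
\end{equation}

\emph{Step 4: A quadratic shear.} Consider the velocities of all systoles, at the times where they exist and lie in $E$. They span a nonzero invariant subbundle of $E$, which must be $E$. So there is a systole with $\sigma(0)=x$ whose velocity $v=\dot\sigma(0)\in E$ has a nonzero $y$-component. Choose $\xi$ with $\xi(v)=1$. Fix $t>0$ and consider the arc
\[
\sigma_\varepsilon(u)=e^{(t/\varepsilon)Z_2}\sigma(\varepsilon u),\qquad|u|\le1 .
\]
It is an arc of a systole and passes through $x$. Let $x_\pm=\sigma_\varepsilon(\pm1)$.

Suppose first that $E=TM$. The rescaled fields $\varepsilon^{-2}Z_2(\varepsilon\,\cdot)$ converge locally uniformly to $\xi(y)^2w$. Since $\xi(w)=0$, the time-$t$ map of the limit adds $t\xi(y)^2w$ to $y$. Thus
\begin{equation}\label{eq:parabola}
\sigma_\varepsilon(u)=\varepsilon(uv+tu^2w)+o(\varepsilon),
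\end{equation}
uniformly in $u$. For small $\varepsilon$ the inequality \eqref{eq:between} applies. It gives $|v+tw|\le C|v|$ with $C$ independent of $t$, which is false for large $t$.

Suppose now that $E=\mathcal D$. Since $\sigma$ is tangent to $\mathcal D$, the $z$-coordinate of $\sigma(\varepsilon u)$ is $O(\varepsilon^2)$. We rescale by $(y,z)\mapsto(\varepsilon y,\varepsilon^2z)$. The pullback of $\varepsilon^{-1}Z_2$ converges to $\xi(y)^2w+\frac16\xi(y)^3\partial_z$. Hence \eqref{eq:parabola} holds for the $y$-coordinate, and $|z(x_\pm)|\le C(1+t)\varepsilon^2$ for small $\varepsilon$. Near $x$, the distance of the Heisenberg group gives
\[
c|y'-y|\le d_F\big((y,z),(y',z')\big)\le C\Big(|y'-y|+\big|z'-z-\tfrac12\omega(y,y')\big|^{1/2}\Big).
\]
Since $\omega(-v+tw,v+tw)=-2t$, the inequality \eqref{eq:between} now gives $|v+tw|\le C\sqrt{1+t}$. This is again false for large $t$.
\end{proof}

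A finite-dimensional Lie algebra of vector fields on $M$ integrates to an effective action of a connected Lie group \cite{Pal57}. The next two lemmas identify this group and deal with the drift. Their proofs are in Section~\ref{sec:aux}.

\begin{lemma}[Primitive Lie groups]\label{lem:group}
Let $\fg$ be a finite-dimensional Lie algebra of vector fields containing $V_1,\dots,V_m$, and let $G$ be its group. Then either $G$ is compact, or $G$ is noncompact and simple with finite centre, and $M$ is a finite equivariant cover of some $G/P_\alpha$. In both cases a compact subgroup of $G$ is transitive on $M$.
\end{lemma}

\begin{lemma}[The drift can be reversed]\label{lem:drift}
If $V_1,\dots,V_m$ generate a finite-dimensional Lie algebra, then $V_0\in\fe$.
\end{lemma}

It remains to compute the critical order on a flag manifold. It turns out not to depend on the choice of the generators.

\begin{proposition}[Critical order on flag manifolds]\label{prop:flag}
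Suppose that $V_0,\dots,V_m$ generate a noncompact simple Lie group $G$ and that $M$ is a finite equivariant cover of $G/P_\alpha$. Then
\[
\kappa=\langle\rho,\tilde\alpha^\vee\rangle=\begin{cases}m_\alpha&\text{if $2\alpha$ is not a root},\\ \frac12m_\alpha+m_{2\alpha}&\text{if $2\alpha$ is a root}.\end{cases}
\]
\end{proposition}
\begin{proof}
We have $\varphi_t\in G$ almost surely, and $G\subset\calS$ by Lemma~\ref{lem:drift}. Let $x$ lie over the base point of $G/P_\alpha$. Then $AN$ fixes $x$, and the weights of $A$ on $T_xM$ are the $-\beta$ with $\beta>0$ involving $\alpha$. We use a $K$-invariant metric.

\emph{Step 1: A zero of $\Lambda_E$.} Let $E$ be a factor. The triangular group $AN$ has a unit eigenvector $v\in E_x$. Take any such vector. It is fixed by $N$ and has some weight $-\beta$, so $|gk\cdot v|=e^{-\beta(H(gk))}$. Put $p_\beta=\langle\rho,\beta^\vee\rangle$. The reflection in $\beta$ sends $\rho$ to $\rho-p_\beta\beta$, and (F2) gives
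\[
\int_K|gk\cdot v|^{p_\beta}\,\rmd k=1\qquad\text{for all }g\in G.
\]
Take $g=\varphi_t$ and then expectations. Lemma~\ref{lem:eigen} yields $\Lambda_E(p_\beta)=0$.

\emph{Step 2: Strict negativity.} By convexity, $\Lambda_E$ is either negative on $(0,p_\beta)$ or zero on this interval. Suppose the latter. Let $F=F_{p_\beta}$ and $F'=F_{p_\beta/2}$, and let $b$ be the maximum of $F'$ on $\{F=1\}$. If $F(u)=1$ and $F'(u)=b$, then
\[
b=\bbE F'(\Phi_tu)\le b\,\bbE\sqrt{F(\Phi_tu)}\le b\sqrt{\bbE F(\Phi_tu)}=b .
\]
Equality forces $F(\Phi_tu)=1$ and $F'(\Phi_tu)=b$ almost surely. So $\{F=1,\ F'=b\}$ is a compact $G$-invariant set of nonzero vectors. This is impossible, because the powers of a suitable element of $A$ contract all of $E_x$ to zero. Hence $\Lambda_E$ is negative on $(0,p_\beta)$ and positive beyond $p_\beta$.

\emph{Step 3: The smallest zero.} By \eqref{eq:max}, $\kappa$ is the least of the numbers $p_\beta$ over the factors. Since $\beta$ involves $\alpha$, the expansion of $\beta^\vee$ in the base of (F1) has a positive integer coefficient at $\tilde\alpha^\vee$. Thus $p_\beta\ge\langle\rho,\tilde\alpha^\vee\rangle$.

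To see that $\beta=\tilde\alpha$ occurs, choose \eqref{eq:chain} to refine the invariant filtration of $TM$ by the coefficient of $\alpha$ in $\beta$. For a simple root $\eta\ne\alpha$, the difference $\eta-\tilde\alpha$ is not a root. So a nonzero vector of $\fg_{-\tilde\alpha}$ is fixed by $N$ in the corresponding graded piece. Its image in one of the factors is an eigenvector of weight $-\tilde\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\Lambda(q)=0$. By Theorem~\ref{th:finite} and Lemma~\ref{lem:drift}, the fields $V_0,\dots,V_m$ lie in the finite-dimensional algebra $\fe$. Apply Lemma~\ref{lem:group} to the subalgebra that they generate. If $G$ is compact, averaging a metric gives (a). Otherwise Proposition~\ref{prop:flag} shows that $\kappa>0$. Then $\kappa$ is the only positive zero of $\Lambda$, so $\kappa=q$. If $2\alpha$ were a root, (F3) would give $M=G/P_\alpha$ and $q=m_\alpha+m_{2\alpha}>\kappa$. Hence $2\alpha$ is not a root and $q=m_\alpha$, which is (b).

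Conversely, (a) gives $\Lambda\equiv0$, and (b) gives $\kappa=q$ by Proposition~\ref{prop:flag}. In all other cases $\Lambda(q)>0$ by Lemma~\ref{lem:ER}, and so $\kappa<q$.
\end{proof}

\subsection{Metastable synchronization}
We now prove the lifetime estimate. Condition (A2) is not used here.

\begin{proof}[Proof of Theorem~\ref{th:life}]
We may take $\gamma>0$. Write $Z_t=(X_t,Y_t)$ and $r(x,y)=\dist(x,y)$, and allow any initial pair $z$. By assumption, $TM$ is the only factor.

\emph{Step 1: One unit of time.} For every $p>0$, the standard stability estimate for SDEs reads
\begin{equation}\label{eq:moment}
\bbE_z\sup_{t\le1}r(Z_t)^p\le C(r(z)+\gamma)^p .
\end{equation}
For $z=(x,\exp_xv)$, smooth dependence on the initial point and on $\gamma$ gives
\begin{gather}
\exp_{X_1}^{-1}Y_1=D\varphi_1(x)(v+\gamma\eta_x)+O\big((|v|+\gamma)^2\big),\label{eq:expand}\\
\eta_x=\sum_j\int_0^1(D\varphi_s(x))^{-1}(U_j'-U_j)(\varphi_sx)\,\rmd W^j_s,\notag
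\end{gather}
in local coordinates and with a random constant. Given $B$, the vector $\eta_x$ is centred Gaussian. By the support theorem, the path $\varphi_sx$ visits with positive probability the open set where some $U_j\ne U_j'$. On this event the covariance of $\eta_x$ is nonzero. Fatou's lemma and compactness then show that for every $R$ there is $c>0$ such that, for small $\gamma$,
\begin{equation}\label{eq:kick}
\bbP_z\big(r(Z_1)>R\gamma\big)\ge c\qquad\text{whenever }r(z)\le R\gamma .
\end{equation}

Let $f_p$ be a continuous function on $M\times M$ that is comparable to $r^p$ and equals $F_p(\exp_x^{-1}y)$ near the diagonal. By \eqref{eq:expand}, Lemma~\ref{lem:eigen} and the uniform integrability given by \eqref{eq:moment},
\begin{equation}\label{eq:ratio}
\frac{\bbE_zf_p(Z_1)}{f_p(z)}\to e^{\Lambda(p)}\qquad\text{uniformly as }r(z)+\frac\gamma{r(z)}\to0 .
\end{equation}

\emph{Step 2: Lower bound.} Let $0<p<\kappa$. Decreasing $\delta$ only decreases $\tau_\gamma$. By \eqref{eq:moment} and \eqref{eq:ratio}, we may therefore assume that
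\[
\bbE_zf_p(Z_1)\le\theta f_p(z)+C\gamma^p\qquad\text{for }r(z)\le\delta,
\]
with some $\theta<1$. Starting on the diagonal, induction gives $\bbE[f_p(Z_k);\tau_\gamma>k]\le C\gamma^p$ for all integers $k\ge0$. Now \eqref{eq:moment} and Markov's inequality give $\bbP(k<\tau_\gamma\le k+1)\le C\gamma^p$. Hence $\bbE\tau_\gamma\ge c\gamma^{-p}$.

\emph{Step 3: Upper bound.} Let $p>\kappa$. By \eqref{eq:ratio} there are $\theta>1$, $R$ and $\delta_p>0$ such that $\bbE_zf_p(Z_1)\ge\theta f_p(z)$ for $R\gamma\le r(z)<\delta_p$. Choose $b$ so that $h_p=(f_p-b\gamma^p)^+$ vanishes on $\{r\le R\gamma\}$. Then $\bbE_zh_p(Z_1)\ge\theta h_p(z)$ on all of $\{r<\delta_p\}$.

Let $\nu_p$ be the first integer time at which $r\ge\delta_p$. The process $\theta^{-k}h_p(Z_k)$, stopped at $\nu_p$, is a submartingale. Since $h_p$ is bounded,
\begin{equation}\label{eq:escape}
h_p(z)\le C\big(\bbP_z(\nu_p\le k)+\theta^{-k}\big).
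\end{equation}

Fix $\delta\le\delta_{\kappa+1}$ and start at an arbitrary pair. By \eqref{eq:kick}, with probability at least $c$ we have $h_p\ge\gamma^p$ at time $0$ or at time $1$. From there, by \eqref{eq:escape}, the distance reaches $\delta_p$ within time $C\log\gamma^{-1}$ with probability at least $c\gamma^p$. At that moment $h_{\kappa+1}\ge c$. So \eqref{eq:escape}, with exponent $\kappa+1$, shows that the distance reaches $\delta$ within a further bounded time with probability at least $c$. Repeating such attempts gives
\[
\bbE\tau_\gamma\le C\gamma^{-p}\log\gamma^{-1}.
\]
Letting $p\to\kappa$ in both bounds proves the theorem.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}
\begin{proof}[Proof of Lemma~\ref{lem:eigen}]
For a $p$-homogeneous function $u$ on $E$, let $\|u\|$ be the supremum of $|u|$ over unit vectors, and let $T_tu(v)=\bbE u(\Phi_tv)$. Write $\lambda=\Lambda_E(p)$ and
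\[
R_\varepsilon(v)=\int_0^\infty e^{-(\lambda+\varepsilon)t}\,\bbE|\Phi_tv|^p\,\rmd t .
\]
For $\varepsilon>0$ this function is continuous. If $\|R_0\|$ were finite, we would have $e^{-\lambda}T_1R_0\le R_0-c|\cdot|^p\le\theta R_0$ with $\theta<1$, contrary to the definition of $\lambda$. So $\|R_\varepsilon\|\to\infty$ as $\varepsilon\to0$. The functions $u_\varepsilon=R_\varepsilon/\|R_\varepsilon\|$ therefore satisfy
\begin{equation}\label{eq:approx}
\|T_tu_\varepsilon-e^{t\lambda}u_\varepsilon\|\to0\qquad\text{for each }t .
\end{equation}

We claim that the family $T_1u_\varepsilon$ is precompact. Each $u_\varepsilon^{\min(1,1/p)}$ is subadditive on the fibres, so the $u_\varepsilon$ are uniformly equicontinuous along the fibres. Take a fine smooth partition of unity on the unit sphere bundle, and extend its members $\psi_j$ to $p$-homogeneous functions. Then every $u_\varepsilon$ is uniformly close to a finite sum $\sum_jc_j\psi_j$, where the $c_j$ are measurable functions on $M$ with $|c_j|\le1$.

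By (A1), $\varphi_1(x)$ is nondegenerate in the sense of Malliavin, uniformly in $x$. For unit $v\in E_x$, the weight $\psi_j(\Phi_1v)$ is a smooth Wiener functional whose Sobolev norms are bounded uniformly in $v$. Integration by parts \cite[Chapter V]{IW89} gives
\[
T_1(c_j\psi_j)(v)=\int_Mk_j(v,y)\,c_j(y)\,\rmd y ,
\]
where the densities $k_j(v,\cdot)$ are bounded in $C^1(M)$. They depend weakly continuously on $v$, hence continuously in the uniform norm. So these integral operators are compact, and the claim follows.

By \eqref{eq:approx}, a subsequence of $u_\varepsilon$ converges to a continuous $F_p$ with $\|F_p\|=1$ and $T_tF_p=e^{t\lambda}F_p$. Subadditivity passes to the limit. The zero set of $F_p$ is thus closed and fibrewise linear, and each of its vectors stays in it almost surely. It is therefore a proper $\calS$-invariant subbundle of the factor $E$, and so it is zero.
\end{proof}

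For the remaining proofs we assume (A2) and first express it algebraically. For a Lie algebra $\fl$ of vector fields, let $\fl_x$ be the subalgebra of the fields that vanish at $x$.

\begin{lemma}[Maximal isotropy]\label{lem:max}
Let $\fl$ be a $G_0$-invariant Lie algebra of smooth vector fields containing $V_1,\dots,V_m$. Then $\fl_x$ is a maximal subalgebra of $\fl$.
\end{lemma}
\begin{proof}
We lift all fields to the universal cover $\tilde M$. Suppose that $\fl_x\subsetneq\mathfrak k\subsetneq\fl$ is a subalgebra. Its values at $x$ form a proper nonzero subspace $\mathfrak k(x)$. Let $O$ be the orbit of this subspace in the Grassmann bundle under the flows of $V_1,\dots,V_m$. By \cite{Sus73}, $O$ is an immersed submanifold whose tangent spaces are spanned by lifts of elements of $\fl$.

Since $[\fl_x,\mathfrak k]\subset\mathfrak k$, the lifts of the elements of $\fl_x$ vanish at the point $\mathfrak k(x)$. So the lifts of $\fl$ span a space of dimension $d$ there, and by invariance at every point of $O$. Consequently $O\to\tilde M$ is a local diffeomorphism and all of $\fl$ is tangent to $O$. The local families $g_y$ trivialize this map, so it is a covering and hence a diffeomorphism. Thus $\mathfrak k(x)$ extends to a distribution $\mathcal F$ on $\tilde M$ that $\fl$ preserves.

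Let $U',V'$ be sections of $\mathcal F$, and choose $U,V\in\mathfrak k$ with the same values at $x$. Then $[U-U',V-V'](x)=0$. The brackets $[U,V]$, $[U,V']$ and $[U',V]$ lie in $\mathcal F$ at $x$, and hence so does $[U',V']$. By transitivity $\mathcal F$ is integrable, which contradicts (A2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shear}]
Let $L$ be the closure of the algebra of Taylor series at $x$ of the elements of $\fe$. Every finite jet of an element of $L$ is the jet of an element of $\fe$. By Lemma~\ref{lem:max}, $L$ is primitive.

For $k\ge1$, the $k$-jets of elements of $\fe$ form a smooth subbundle $\mathcal R_k$ of the jet bundle. So $\fe$ lies in the kernel of the differential operator $V\mapsto j^kV\bmod\mathcal R_k$. The principal symbol of this operator is injective unless some element of $L$ has a leading term $\xi(y)^kw$ with real $\xi\ne0$ and $w\ne0$. If $\dim L<\infty$, there is no such element for large $k$. In case (iv) of Theorem~\ref{th:cartan} there is none for $k=1$, since complex linear maps have even real rank. On a closed manifold, an operator with injective symbol has a finite-dimensional kernel. As $\dim\fe=\infty$, we must be in one of the cases (i)--(iii).

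In cases (i) and (ii), the linear parts of $\fe_x$ contain $\mathfrak{sl}(d,\bbR)$ or $\mathfrak{sp}(d,\bbR)$, so they act irreducibly on $T_xM$. The field $\xi(y)^jw$ is divergence-free if $\xi(w)=0$, and it is Hamiltonian if $w$ is the symplectic dual of $\xi$. Smooth coordinates that agree with the formal ones to first order give (I).

In case (iii), the linear parts of $\fe_x$ have exactly one proper nonzero invariant subspace, the contact hyperplane. By transitivity the same holds at every point, and these hyperplanes form a smooth distribution $\mathcal D$ preserved by $\fe$. An $L$-invariant formal distribution is determined by its value at $x$, because $L$ is transitive. So the Taylor series of $\mathcal D$ is the formal contact structure. Hence $\mathcal D$ is a contact structure, and $L$ contains the Taylor series of all its local contact fields. The two fields in (II) preserve the form $\rmd z-\frac12\omega(y,\rmd y)$, by Cartan's formula for the Lie derivative.
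\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
The argument is classical. Each isotropy algebra $\fg_x$ is maximal by Lemma~\ref{lem:max}, and it is nonzero because $d\ge2$. It contains no nonzero ideal, since the action is effective. So it is its own normalizer, and $x\mapsto\fg_x$ is a finite covering onto a compact orbit in a Grassmannian of $\fg$.

A connected group of real triangular matrices has a fixed point in every nonempty compact invariant subset of a projective space \cite{Vin61}. Therefore each subalgebra of $\fg$ whose adjoint action is triangular lies in some $\fg_x$. Applied to abelian ideals, this shows that $\fg$ is semisimple. If $\fg$ is of compact type, then $G$ is compact.

Otherwise, some isotropy algebra $\fh$ contains the Lie algebra $\mathfrak a+\mathfrak n$ of $AN$. It is the sum of its intersections with the root spaces and with the centralizer $\mathfrak z$ of $\mathfrak a$. Let $\beta>0$ and $0\ne Y\in\fh\cap\fg_{-\beta}$. By the representation theory of $\mathfrak{sl}_2$, the map $(\ad Y)^2:\fg_\beta\to\fg_{-\beta}$ is bijective, so $\fg_{-\beta}\subset\fh$. It follows that $\fh+\mathfrak z$ is a parabolic subalgebra. It is proper, since otherwise $\fh$ would contain all root spaces, and these generate a nonzero ideal. By maximality it equals $\fh$. A maximal parabolic subalgebra contains all simple ideals but one, so $\fg$ is simple. The orbit in the Grassmannian is then $G/P_\alpha$ for some $\alpha$.

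The centre of $G$ acts freely on the finite fibres of $M\to G/P_\alpha$, so it is finite and $K$ is compact. Since $AN$ fixes a point of $M$, the group $K$ is transitive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By Lemma~\ref{lem:group}, $G_0$ contains a compact transitive subgroup $K$. The average $\bar V=\int_Kk_*V_0\,\rmd k$ belongs to $\calW$ and commutes with $K$. The diffeomorphisms that commute with $K$ form a compact group, isomorphic to $N_K(K_x)/K_x$. Hence each $e^{-t\bar V}$ is a limit of maps $e^{s\bar V}$ with $s\ge0$, and so $-\bar V\in\calW$. For a neighbourhood $O$ of the identity in $K$ we obtain
\[
-\int_Ok_*V_0\,\rmd k=-\bar V+\int_{K\setminus O}k_*V_0\,\rmd k\in\calW .
\]
Dividing by the measure of $O$ and shrinking $O$ gives $-V_0\in\calW$.
\end{proof}

\section{Symmetric clusters and nonlinear activations}\label{sec:appl}
\subsection{Symmetric clusters}
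Suppose that a nontrivial finite group $\Gamma$ acts freely on $M$ and preserves $V_0,\dots,V_m$. The flow then maps $\Gamma$-orbits to $\Gamma$-orbits, so it cannot merge the points of an orbit. This is the mechanism behind the multiple clusters in \cite{ES26,Sha26}.

\begin{corollary}\label{cor:sym}
Under (A1) and (A2), such a flow has $\kappa\le1$. Equality holds if and only if $V_0,\dots,V_m$ generate a noncompact simple Lie group $G$ and $M$ is a finite equivariant cover of some $G/P_\alpha$, where $m_\alpha=1$ and $2\alpha$ is not a root.
\end{corollary}
\begin{proof}
The flow descends to $M/\Gamma$ with the same function $\Lambda$, and $q(M/\Gamma)=1$. Apply Theorem~\ref{th:main} there. The converse is Proposition~\ref{prop:flag}.
\end{proof}

Now add a forcing with fields $U_j$, and let $g\in\Gamma$ fail to preserve one of them. With $U_j'=g^*U_j$ in \eqref{eq:forcing}, the pair $(X_t,gY_t)$ is the two-point motion of the forced flow started at $(x,gx)$. If, in addition, $\kappa>0$ and there is no proper nonzero invariant subbundle, Theorem~\ref{th:life} shows that this symmetric pair breaks up after a mean time $|\gamma|^{-\kappa+o(1)}$. The exponent is less than $1$ except for the flows listed in the corollary.

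\subsection{Nonlinear activations}
Let $s\neq0$ be an odd polynomial activation. Let $\zeta,\zeta'$ be standard Gaussian variables with correlation $z$, and put
\[
\mathsf k(z)=\frac{\bbE s(\zeta)s(\zeta')}{\bbE s(\zeta)^2},\qquad a=\mathsf k'(1)=\frac{\bbE s'(\zeta)^2}{\bbE s(\zeta)^2}.
\]
The kernel $\mathsf k(\langle x,y\rangle)$ is the normalized covariance of a wide random layer with activation $s$. The Hermite expansion of $s$ shows that $\mathsf k$ is a convex combination of odd powers of $z$. Hence $a\ge1$, with equality only for linear $s$. Expanding these powers, we write $\mathsf k(\langle x,y\rangle)=\sum_i\psi_i(x)\psi_i(y)$, where the $\psi_i$ are multiples of monomials of odd degree. As a model of the network at initialization we take
\[
\rmd X_t=\sum_i\psi_i(X_t)\,\Pi_{X_t}\partial B^i_t+\gamma\,\Pi_{X_t}\partial W_t\qquad\text{on }\bbS^d,\quad d\ge2,
\]
with independent $\bbR^{d+1}$-valued Brownian motions $B^i$ and $W$.

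\begin{proposition}[Lifetime of the anti-polar state]
Suppose that $a(d-2)<d$. For small $\delta>0$, an anti-polar pair stays within distance $\delta$ of being anti-polar for a mean time $|\gamma|^{-\kappa+o(1)}$ as $\gamma\to0$, where
\[
\kappa=1-(d-1)\,\frac{a-1}{a+1}.
\]
\end{proposition}
\begin{proof}
On the sphere, the homogeneous polynomials of any odd degree include the linear functions. So the span of the noise fields contains all fields $\Pi_xLx$ with $L$ a matrix. Thus (A1) holds and there is no proper nonzero invariant subbundle.

The rest is the usual computation for isotropic flows, as in \cite{Rai99,CGS16}. For $\gamma=0$, It\^o's formula shows that the scalar product of two trajectories has the generator
\[
\big(\mathsf k(z)(d-1+z^2)-d\cdot z\big)\,\partial_z+(1-z^2)\big(1-z\,\mathsf k(z)\big)\,\partial_{zz}.
\]
Linearizing at $z=1$, we see that $u=|D\varphi_tv|^2$ has the generator $(ad+2-d)\,u\,\partial_u+2(a+1)\,u^2\partial_{uu}$. Applying it to $u^{p/2}$ gives
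\[
\Lambda(p)=\tfrac p2\big((a+1)p+a(d-2)-d\big).
\]
The positive zero of this function is the stated $\kappa$. Now apply Theorem~\ref{th:life} with $U_j=\Pi_xe_j$ and $U_j'=-U_j$.
\end{proof}

In this family only the linear activation attains the topological bound $\kappa=1$. A given nonlinearity lowers the exponent by an amount proportional to $d-1$, until the exponent reaches zero.

\end{document}
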